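\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\def\mc{\mathcal}
\def\mb{\mathbf}
\DeclareMathOperator{\gn}{gn}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HS}{\mathit{HS}}

\begin{document}

\title{The Guessing Number of the Higman--Sims Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riis's guessing game, each vertex of a graph $G$ receives a random value from an alphabet of size $s$ and must guess it from the values of its neighbours. The guessing number $\gn(G,s)$ measures the best probability that all the guesses are right, and $\gn(G)$ is its limit as $s\to\infty$. Cameron, Dang and Riis showed that the triangle-free Higman--Sims graph satisfies $77\le\gn(G)\le78$, and asked for the exact value. In this paper we prove that it is $77$. More precisely, $\gn(G,s)\le77$ for every $s\ge2$, with equality if and only if $s$ is odd. The strategies are not assumed to be linear. The same method shows that $\gn(G)$ is $55$ for the $M_{22}$ graph and $10$ for the Clebsch graph. We also construct triangle-free graphs of maximum degree at most $\Delta$ with $\gn(G)/|V(G)|=1-O(\log^2\Delta/\Delta)$, where the error term is best possible up to a factor $O(\log\Delta)$.
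\end{abstract}

\section{Introduction}

Guessing games were introduced by Riis \cite{Riis07} as a way of turning questions about network coding into questions about graphs. The assignments on which a strategy wins form a code in which the symbol at each vertex can be recovered from the symbols at its neighbours. Such codes are also studied under the name of storage codes. Christofides and Markstr\"om \cite{CM} gave a general strategy based on fractional clique covers, which yields a guessing number of at most $n/2$ on a triangle-free graph with $n$ vertices. Cameron, Dang and Riis \cite{CDR} discovered that one can do much better. Their main theorem is that the Higman--Sims graph, which is triangle-free and has $100$ vertices, has guessing number at least $77$. The independence number gives the upper bound $78$. They found similar pairs of bounds for four other strongly regular graphs, and posed the problem of finding the exact values.

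Later work has concentrated on large graphs. Barg and Z\'emor \cite{BZ} found triangle-free graphs for which $\gn(G)/n$ approaches $3/4$, and families for which it approaches $1$ appear in \cite{GH,BSY,HX,Zab}. In fact an older construction of Codenotti, Pudl\'ak and Resta \cite{CPR} already gives $\gn(G)\ge n-O(n^{3/4})$; see \cite{GH,LWZ}. These are all constructions of good strategies. To show that a strategy is optimal, the usual method is to solve a linear program built from entropy inequalities \cite{Riis07B,CM,BKL,BCDRV,Gur}. This program has a variable for every set of vertices, so it cannot be solved directly for a graph with $100$ vertices. As far as we know, the bounds of \cite{CDR} for the Higman--Sims graph have not been improved.

We close the gap, and find all the alphabets on which the limiting value is reached. The Higman--Sims graph has $\gn(G,s)\le77$ for every $s\ge2$, with equality exactly when $s$ is odd (Theorem~\ref{Thm:Main}). In particular the ternary strategy of \cite{CDR} is optimal among all strategies. The upper bound comes from an inequality for triangle-free graphs (Theorem~\ref{Thm:Upper}), which improves the independence bound by one whenever the maximum independent sets are spread evenly enough around some edge. It settles the problem of \cite{CDR} for three of the five graphs. For the Hoffman--Singleton and Gewirtz graphs it lowers the upper bounds, but does not give the exact values.

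We also consider how large $\gn(G)/n$ can be for a triangle-free graph of maximum degree at most $\Delta$. The best earlier estimate that we know is $1-O(\Delta^{-1/2})$, which follows from \cite{CPR}. We obtain $1-O(\log^2\Delta/\Delta)$, while a theorem of Shearer gives the upper bound $1-\Omega(\log\Delta/\Delta)$.

Section~\ref{Sec:Def} fixes the notation, and Section~\ref{Sec:Lower} adapts the strategy of \cite{CDR} to alphabets which are not fields. The general upper bound is proved in Section~\ref{Sec:Upper}. Section~\ref{Sec:HS} contains the main results, and Section~\ref{Sec:Degree} treats graphs of bounded degree.

\section{Definitions}\label{Sec:Def}

All graphs $G=(V,E)$ are finite, simple and undirected. We write $\Gamma(v)$ for the set of neighbours of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$ for its \emph{closed neighbourhood}. We often omit the braces around a single vertex. A triangle-free graph is \emph{strongly regular with parameters} $(n,d,\mu)$ if it has $n$ vertices, all of degree $d$, and any two distinct non-adjacent vertices have $\mu$ common neighbours. The standard facts that we quote about individual strongly regular graphs can be found in \cite[Chapter 10]{BVM}.

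Let $s\ge2$ and $A_s=\{0,1,\ldots,s-1\}$. A \emph{strategy} $\mc F$ for the game $(G,s)$ consists of a function $f_v:A_s^{\Gamma(v)}\to A_s$ for each player $v\in V$. An assignment $a\in A_s^V$ is \emph{winning} if $a_v=f_v(a|_{\Gamma(v)})$ for every $v$. If $C$ is the set of winning assignments, we put
\[
\gn(G,s,\mc F)=\log_s|C|,\qquad \gn(G,s)=\max_{\mc F}\gn(G,s,\mc F),\qquad \gn(G)=\lim_{s\to\infty}\gn(G,s).
\]
The limit exists by \cite{CM}. The best probability of winning on a uniformly random assignment is thus $s^{\gn(G,s)-|V|}$. We consider only strategies for which $C$ is non-empty. Permuting the alphabet separately at each vertex turns a strategy into another one with the same number of winning assignments.

\begin{lemma}\label{Lem:Delete}
Let $G'$ be obtained from $G$ by deleting $\Gamma[v]$. Then $\gn(G,s)\le|\Gamma(v)|+\gn(G',s)$.
\end{lemma}

\begin{proof}
Fix the values on $\Gamma(v)$. In a winning assignment they determine the value at $v$. When they are substituted into the functions of the players in $G'$, they give a strategy for $(G',s)$. So each of the $s^{|\Gamma(v)|}$ choices extends to at most $s^{\gn(G',s)}$ winning assignments.
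\end{proof}

\section{Lower bounds using eigenvalues}\label{Sec:Lower}

In \cite{CDR} the players assume that their values satisfy a system of linear equations over a finite field. The same idea works modulo $s$.

\begin{lemma}\label{Lem:Eigen}
Suppose that the adjacency matrix $A$ of $G$ has an integer eigenvalue $\lambda$ with multiplicity $m$. If $s$ is coprime to $\lambda$, then $\gn(G,s)\ge m$.
\end{lemma}

\begin{proof}
Player $v$ guesses $\lambda^{-1}\sum_{u\in\Gamma(v)}a_u$ modulo $s$. The winning assignments are the solutions of $(A-\lambda I)a\equiv0\pmod s$. The Smith normal form of $A-\lambda I$ has $m$ zeros on its diagonal, so there are at least $s^m$ solutions.
\end{proof}

\section{Upper bounds using random independent sets}\label{Sec:Upper}

We use entropy in the manner of \cite{Riis07B,CM}. Fix a strategy $\mc F$ for $(G,s)$, and choose a winning assignment uniformly at random. For $S\subseteq V$, let $H(S)$ be the entropy, in base $s$, of its restriction to $S$. Then $H(\emptyset)=0$ and $H(V)=\gn(G,s,\mc F)$. The function $H$ is non-decreasing and submodular, and $H(S\cup x)\le H(S)+1$. If $\Gamma(x)\subseteq S$, then $H(S\cup x)=H(S)$.

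The information lost by erasing the values on $S$ is
\[
D(S)=H(V)-H(V\setminus S).
\]
The properties of $H$ give the following.
\begin{itemize}
\item[(D1)] $D(\emptyset)=0$, and $D$ is non-decreasing and \emph{supermodular}: if $S\subseteq S'$ and $T\cap S'=\emptyset$, then
\[D(S\cup T)-D(S)\le D(S'\cup T)-D(S').\]
\item[(D2)] If $x\in S$ has no neighbour in $S$, then $D(S)=D(S\setminus x)$.
\end{itemize}
In particular $D$ vanishes on independent sets. This gives the familiar bound $\gn(G,s)\le|V|-\alpha(G)$, where $\alpha(G)$ is the independence number.

The next lemma is a known form of Shearer's entropy inequality (see \cite{MT}). We include its short proof.

\begin{lemma}\label{Lem:Packing}
Let $f$ be a non-decreasing supermodular function on the subsets of a finite set $T$, with $f(\emptyset)=0$. If a random set $B\subseteq T$ contains each element with probability at most $\theta$, then $\mb E[f(B)]\le\theta f(T)$.
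\end{lemma}

\begin{proof}
List $T$ as $x_1,x_2,\ldots$, and put $T_i=\{x_1,\ldots,x_i\}$ and $\delta_i=f(T_i)-f(T_{i-1})\ge0$. By supermodularity,
\[
f(B)=\sum_{i:\,x_i\in B}\bigl(f(B\cap T_i)-f(B\cap T_{i-1})\bigr)\le\sum_{i:\,x_i\in B}\delta_i.
\]
Now take expectations and use $\sum_i\delta_i=f(T)$.
\end{proof}

For adjacent vertices $v$ and $w$, define
\[
\varepsilon(v,w)=H(\Gamma[w])-H(\Gamma[w]\setminus v)\ge0.
\]
This is zero exactly when, on winning assignments, the value at $v$ is determined by the other values in $\Gamma[w]$. In that case, if $G$ is triangle-free, we can erase $v$ together with any independent set avoiding $v$ and $w$, and still recover the assignment. This improves the independence bound by one. A general strategy need not have $\varepsilon(v,w)=0$. However, a positive value of $\varepsilon(v,w)$ also forces some dependence among the values in $\Gamma[w]\setminus v$. The following theorem shows when this second effect outweighs the first.

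\begin{theorem}\label{Thm:Upper}
Let $G$ be a triangle-free graph on $n$ vertices, let $vw$ be an edge, and let $0\le\theta\le\frac12$. Suppose that $Y$ is a random independent set which never contains $v$ or $w$, and which contains each vertex of $\Gamma(v)\cup\Gamma(w)$ with probability at most $\theta$. Then every strategy $\mc F$ for $(G,s)$ satisfies
\[
\gn(G,s,\mc F)\le n-\mb E|Y|-1-(1-2\theta)\,\varepsilon(v,w).
\]
In particular, $\gn(G,s)\le n-\mb E|Y|-1$ for all $s\ge2$.
\end{theorem}

\begin{proof}
Write $\varepsilon=\varepsilon(v,w)$ and
\[
P=\Gamma(v)\setminus w,\qquad Q=\Gamma(w)\setminus v,\qquad R=V\setminus\Gamma[w].
\]
As $G$ is triangle-free, $P$ is an independent subset of $R$. Define
\[
f(B)=D(B\cup v)\quad(B\subseteq P),\qquad\qquad g(B)=|B|+H(w)-H(B\cup w)\quad(B\subseteq Q).
\]
Both functions are non-decreasing and supermodular, and both vanish on the empty set. Since $D(P)=0$, property (D1) gives
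\begin{equation}\label{Eq:f}
f(P)=D(P\cup v)-D(P)\le D(R\cup v)-D(R)=\varepsilon.
\end{equation}
Also $H(Q\cup w)=H(\Gamma[w])-\varepsilon$ and $H(\Gamma[w])=H(\Gamma(w))\le|Q|+1$, so
\begin{equation}\label{Eq:g}
g(Q)\ge H(w)-1+\varepsilon.
\end{equation}

Fix an outcome of $Y$ and let $U=Y\cup\Gamma(w)$. Then $w\notin U$ and $|U|=|Y|+|Q\setminus Y|+1$. Hence
\begin{equation}\label{Eq:U}
H(V)=H(V\setminus U)+D(U)\le H(w)+\bigl(n-|Y|-|Q\setminus Y|-2\bigr)+D(U).
\end{equation}
Both $Y$ and $\Gamma(w)$ are independent, so the vertices of $Y\cap Q$ have no neighbours in $U$. We remove them by (D2) and then apply (D1), obtaining
\begin{align*}
D(U)&=D\bigl((Y\cap R)\cup v\cup(Q\setminus Y)\bigr)\\
&\le D\bigl((Y\cap R)\cup v\bigr)+\Bigl[D\bigl(R\cup v\cup(Q\setminus Y)\bigr)-D(R\cup v)\Bigr].
\end{align*}
By (D2) again, the first term is $f(Y\cap P)$. The term in square brackets is
\[
H(Q\cup w)-H\bigl((Y\cap Q)\cup w\bigr)=|Q\setminus Y|-g(Q)+g(Y\cap Q).
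\]
Substituting in (\ref{Eq:U}), we find that
\[
H(V)\le n-|Y|-2+H(w)+f(Y\cap P)+g(Y\cap Q)-g(Q).
\]
We now average over $Y$. Lemma~\ref{Lem:Packing}, followed by (\ref{Eq:f}) and (\ref{Eq:g}), gives
\begin{align*}
H(V)&\le n-\mb E|Y|-2+H(w)+\theta f(P)-(1-\theta)g(Q)\\
&\le n-\mb E|Y|-1-\theta\bigl(1-H(w)\bigr)-(1-2\theta)\varepsilon.
\end{align*}
The theorem follows because $H(w)\le1$.
\end{proof}

\begin{remark}
Consider the $5$-cycle with vertices $v,w,x,y,z$ in this order, and let $Y$ be $\{x,z\}$ or $\{y\}$ with equal probability. The theorem gives $\gn(C_5)\le5/2$, which is the known value \cite{Riis07B,CM}.
\end{remark}

\section{The Higman--Sims graph and its relatives}\label{Sec:HS}

The Steiner system $S(3,6,22)$ has $22$ points and $77$ blocks of size $6$, and any three points lie in exactly one block. Each point lies in $21$ blocks and each pair of points in $5$. Two distinct blocks meet in $0$ or $2$ points, and no three blocks are pairwise disjoint (see \cite[Section 5]{CDR}).

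The \emph{$M_{22}$ graph}, which we denote by $M$, has the blocks as its vertices, with two blocks adjacent when they are disjoint. It is triangle-free and strongly regular with parameters $(77,16,4)$. The \emph{Higman--Sims graph} $\HS$ is obtained from $M$ by adding the $22$ points, each joined to the blocks containing it, and one further vertex $\infty$ joined to all the points. It is triangle-free and strongly regular with parameters $(100,22,6)$. Its eigenvalues are $22$, $2$ and $-8$, with multiplicities $1$, $77$ and $22$.

For a point $p$, let $Y_p$ be the set of blocks containing $p$. This is an independent set of size $21$ in $M$.

\begin{proposition}\label{Prop:Steiner}
The following statements hold in $M$.
\begin{itemize}[font=\normalfont]
\item[(a)] A vertex outside $Y_p$ has $6$ neighbours in $Y_p$ and $10$ neighbours outside $Y_p$.
\item[(b)] Two distinct vertices have at most two common neighbours in $Y_p$.
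\item[(c)] If $v$ and $w$ are adjacent, then every other block adjacent to $v$ or $w$ contains exactly $4$ of the $10$ points outside $v\cup w$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $p\notin v$. The blocks through $p$ which meet $v$ correspond to the $15$ pairs of points of $v$. The other $6$ blocks through $p$ are adjacent to $v$, and $v$ has degree $16$.

(b) Two distinct blocks cover at least $10$ points, so their common neighbours together cover at most $12$. Any two blocks through $p$ share exactly one other point, so three such blocks cover at least $1+15-3=13$ points.

(c) Such a block is disjoint from one of $v$ and $w$. It therefore meets the other, and does so in two points.
\end{proof}

\begin{theorem}\label{Thm:Main}
For every $s\ge2$ we have
\[
\gn(\HS,s)\le77\qquad\text{and}\qquad\gn(M,s)\le55.
\]
In each case equality holds if and only if $s$ is odd. Consequently $\gn(\HS)=77$ and $\gn(M)=55$.
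\end{theorem}

\begin{proof}
Let $v$ and $w$ be adjacent in $M$, and choose $p$ uniformly from the ten points outside $v\cup w$. By Proposition~\ref{Prop:Steiner}(c), Theorem~\ref{Thm:Upper} applies with $Y=Y_p$ and $\theta=2/5$. So every strategy for $(M,s)$ satisfies
\begin{equation}\label{Eq:M}
\gn(M,s,\mc F)\le55-\tfrac15\,\varepsilon(v,w).
\end{equation}
Deleting $\Gamma[\infty]$ from $\HS$ leaves $M$, so Lemma~\ref{Lem:Delete} gives
\begin{equation}\label{Eq:Chain}
\gn(\HS,s)\le22+\gn(M,s)\le77.
\end{equation}
If $s$ is odd, then $\gn(\HS,s)\ge77$ by Lemma~\ref{Lem:Eigen} with $\lambda=2$, and equality holds throughout (\ref{Eq:Chain}). If $s$ is even, then $\gn(M,s)<55$ by Proposition~\ref{Prop:Odd} below, and hence $\gn(\HS,s)<77$.
\end{proof}

It remains to exclude even alphabets. We shall find seven vertices of $M$ whose values, under any strategy attaining the bound, behave like the seven points of the non-Fano matroid. That this configuration forces a group of odd order is known from the work of Mat\'u\v{s} \cite{Matus} and of Dougherty, Freiling and Zeger \cite{DFZ}. The last step below is a version of their argument.

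\begin{proposition}\label{Prop:Odd}
If a strategy for $(M,s)$ has $s^{55}$ winning assignments, then $s$ is odd.
\end{proposition}

\begin{proof}
Let $C$ be the set of winning assignments, and call its elements \emph{words}. By (\ref{Eq:M}), we have $\varepsilon(v,w)=0$ for every ordered pair of adjacent vertices. Also, two words which agree on $\Gamma(w)$ agree at $w$. Together these facts say:
\begin{itemize}
\item[(A)] Two words never differ at exactly one vertex of a closed neighbourhood.
\end{itemize}
We shall also use the following observation.
\begin{itemize}
\item[(B)] Let $w\notin Y_p$ and $S\subseteq\Gamma(w)$. If two words agree outside $Y_p\cup S$, then they agree on $\Gamma[w]\setminus S$.
\end{itemize}
Indeed, only the vertices of $\Gamma(w)\cap Y_p$ need to be checked. As $\Gamma(w)$ and $Y_p$ are independent, such a vertex has no neighbour in $Y_p\cup S$, and so it makes the same guess in both words.

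\medskip\noindent
\emph{Step 1. If $v\notin Y_p$, then every choice of values outside $Y_p\cup\{v\}$ extends to exactly one word.}

Suppose that two words agree outside $Y_p\cup\{v\}$. By Proposition~\ref{Prop:Steiner}(a), $v$ has a neighbour $w\notin Y_p$. The words agree on $\Gamma[w]\setminus\{v\}$ by (B), and hence at $v$ by (A). They now agree outside the independent set $Y_p$, so they are equal. Thus the restriction of $C$ to the $55$ vertices outside $Y_p\cup\{v\}$ is injective. Since $|C|=s^{55}$, it is a bijection.

\medskip\noindent
\emph{Step 2. Let $x\in Y_p$, and let $u,u'$ be distinct neighbours of $x$. If two words $a$ and $b$ agree outside $Y_p\cup\{u,u'\}$, then $a_x=b_x$.}

The vertices $u$ and $u'$ are non-adjacent, so they have four common neighbours. By Proposition~\ref{Prop:Steiner}(b), one of these, say $w$, lies outside $Y_p$. The blocks $u$ and $u'$ meet, as do $x$ and $w$, so these four blocks cover at most $20$ points. Choose a point $q$ in none of them. By Step 1, there is a word $b'$ which agrees with $a$ outside $Y_q\cup\{u,u'\}$ and has $b'_u=b_u$.

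We apply (B) with $S=\{u,u'\}$. Using the point $q$, we see that $b'$ agrees with $a$ on $\Gamma[w]\setminus S$ and on $\Gamma[x]\setminus S$. Using the point $p$, we see that $b$ agrees with $a$ on $\Gamma[w]\setminus S$. Therefore $b$ and $b'$ agree on $\Gamma[w]\setminus\{u'\}$, and (A) gives $b_{u'}=b'_{u'}$. Since $\Gamma(x)$ is disjoint from $Y_p$, the word $b$ also agrees with $a$ on $\Gamma(x)\setminus S$. It follows that $b$ and $b'$ agree on all of $\Gamma(x)$. Hence $b_x=b'_x=a_x$.

\medskip\noindent
\emph{Step 3. The seven vertices.}

Fix a point $p$ and a vertex $w\notin Y_p$. Choose three neighbours $x_1,x_2,x_3$ of $w$ in $Y_p$, and a neighbour $u_4$ of $w$ outside $Y_p$. For $\{i,j,k\}=\{1,2,3\}$, let $u_k$ be a common neighbour of $x_i$ and $x_j$ other than $w$. Then $u_k\notin Y_p$, and $u_k$ is not adjacent to $w$. By Proposition~\ref{Prop:Steiner}(b), the only neighbours of $u_k$ in $\Gamma(w)\cap Y_p$ are $x_i$ and $x_j$, while $u_4$ has no neighbours there. In particular $u_1,\ldots,u_4$ are distinct. Put $U=Y_p\cup\{u_1,u_2,u_3,u_4\}$. Then
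\[
\Gamma(x_k)\cap U=\{u_i,u_j\},\qquad \Gamma[w]\cap U=(\Gamma(w)\cap Y_p)\cup\{u_4\},
\]
and the vertices of $\Gamma(w)\cap Y_p$ other than $x_1,x_2,x_3$ have no neighbours in $U$.

After permuting the alphabet at each vertex, we may assume that the zero assignment is a word. By Step 1, for any $t_1,t_2,t_3\in A_s$ there is a unique word which vanishes outside $U$ and takes the values $t_1,t_2,t_3$ at $u_1,u_2,u_3$. Let $F(t_1,t_2,t_3)$ be its value at $u_4$. Its values at $x_1,x_2,x_3$ have the form $g_1(t_2,t_3)$, $g_2(t_1,t_3)$, $g_3(t_1,t_2)$. All four functions vanish when their arguments are zero. We claim the following.
\begin{itemize}
\item[(i)] $F$ is a bijection in each argument when the other two are fixed.
\item[(ii)] $F(t_1,t_2,t_3)=F(t_1',t_2',t_3)$ if and only if $g_3(t_1,t_2)=g_3(t_1',t_2')$. The corresponding statements hold for $g_1$ and $g_2$.
\item[(iii)] If $g_1(t_2,t_3)=g_2(t_1,t_3)=g_3(t_1,t_2)=0$, then $F(t_1,t_2,t_3)=0$.
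\end{itemize}
Statement (i) follows from Step 1 with $v=u_1$, $u_2$ or $u_3$. For (ii), fix $t_3$. Step 2, applied to $x_3,u_1,u_2$, shows that $g_3(t_1,t_2)=\varphi(F(t_1,t_2,t_3))$ for some map $\varphi:A_s\to A_s$. By (A) applied to $\Gamma[x_3]$, changing $t_1$ alone always changes $g_3(t_1,t_2)$. So $g_3$ takes all $s$ values, and $\varphi$ is a bijection. This proves (ii) for $g_3$, and the other two cases are symmetric. In (iii), the word in question agrees with the zero word on $\Gamma[w]\setminus\{u_4\}$, so (A) applies.

\medskip\noindent
\emph{Step 4. The group.}

By (i), we may permute the non-zero values at $u_1,u_2,u_3$ so that
\[
F(t,0,0)=F(0,t,0)=F(0,0,t)=t\qquad\text{for all }t\in A_s.
\]
By (ii), if two triples agree in some position and have the same value of $F$, then this remains true when their common entry is replaced by any other. For $a,b,c\in A_s$, we apply this rule to $F(0,b,0)=F(0,0,b)$ and to $F(a,0,0)=F(0,a,0)$, and obtain
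\[
F(a,b,0)=F(a,0,b)=F(0,a,b).
\]
Denote this common value by $a*b$. Applying the rule to $F(a,b,0)=F(a*b,0,0)$ and to $F(0,b,c)=F(0,b*c,0)$ gives
\[
(a*b)*c=F(a,b,c)=a*(b*c).
\]
The operation $*$ is therefore associative. It has identity $0$ and is cancellative by (i), so $(A_s,*)$ is a group.

If $s$ is even, this group has an element $t$ of order $2$. Then $F(t,t,0)$, $F(t,0,t)$ and $F(0,t,t)$ all equal $F(0,0,0)$. By (ii) we have $g_1(t,t)=g_2(t,t)=g_3(t,t)=0$, and so $F(t,t,t)=0$ by (iii). But $F(t,t,t)=t*t*t=t\ne0$, a contradiction.
\end{proof}

\begin{remark}
Let $q$ be a power of $2$. A strategy for $(\HS,q)$ whose guessing functions are linear over $\F_q$ has an integer guessing number, which is at most $76$ by Theorem~\ref{Thm:Main}. On the other hand, for $q\ge4$ the players may discard one symbol and use the strategy for the odd alphabet of size $q-1$. This gives $\gn(\HS,q)\ge77\log_q(q-1)$, which exceeds $76$ when $q\ge32$. So for these $q$ no $\F_q$-linear strategy is optimal.
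\end{remark}

We turn to the other three graphs studied in \cite{CDR}. The upper bounds given there are $11$, $35$ and $40$, respectively.

\begin{proposition}\label{Prop:Others}
The following statements hold.
\begin{itemize}[font=\normalfont]\itemsep0pt
\item[(a)] The Clebsch graph has $\gn(G,s)=10$ for every $s\ge2$.
\item[(b)] The Hoffman--Singleton graph has $29\le\gn(G)\le34$.
\item[(c)] The Gewirtz graph has $36\le\gn(G)\le39$.
\end{itemize}
\end{proposition}

\begin{proof}
The lower bounds in (b) and (c) are those of \cite{CDR}. Each upper bound is an application of Theorem~\ref{Thm:Upper}.

(a) The Clebsch graph has parameters $(16,5,2)$, and $1$ is an eigenvalue with multiplicity $10$. So Lemma~\ref{Lem:Eigen} gives the lower bound. For an edge $vw$, choose $y$ uniformly from the six vertices outside $\Gamma(v)\cup\Gamma(w)$, and let $Y=\Gamma(y)$. A vertex of $\Gamma(v)\setminus w$ has two neighbours in $\Gamma(w)$ and none in $\Gamma(v)$, so it is adjacent to three of the six. The same holds for $\Gamma(w)\setminus v$. We may thus take $\theta=1/2$, and $\gn(G,s)\le16-5-1$.

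(b) The Hoffman--Singleton graph has parameters $(50,7,1)$. It has an independent set $Y_0$ of size $15$ such that every other vertex has three neighbours in $Y_0$. In its automorphism group, the stabiliser of any vertex acts as $S_7$ on the neighbours of that vertex. Take an edge $vw$ with both ends outside $Y_0$. The automorphisms fixing both $v$ and $w$ act transitively on each of the six-element sets $\Gamma(v)\setminus w$ and $\Gamma(w)\setminus v$. Let $Y$ be the image of $Y_0$ under a uniformly random such automorphism. Then $\theta=3/6$, and $\gn(G,s)\le50-15-1$.

(c) The Gewirtz graph is obtained from $M$ by deleting $Y_o$ for a point $o$. For an edge $vw$, choose $p$ uniformly from the nine points outside $v\cup w\cup\{o\}$, and let $Y=Y_p\setminus Y_o$. This set has $21-5=16$ elements. By Proposition~\ref{Prop:Steiner}(c) we may take $\theta=4/9$, and $\gn(G,s)\le56-16-1$.
\end{proof}

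\begin{remark}
Deleting a closed neighbourhood from the Clebsch graph leaves the Petersen graph. So the upper bound in (a) can also be deduced from the index coding rate of the Petersen graph, which Blasiak, Kleinberg and Lubetzky \cite{BKL} found by linear programming.
\end{remark}

\section{Triangle-free graphs with bounded degree}\label{Sec:Degree}

The Higman--Sims graph reaches $\gn(G)/|V(G)|=0.77$ with degree $22$. We now estimate how quickly this ratio can approach $1$ as the degree grows. Our construction combines the classical splitting of $K_{2^k}$ into $k$ bipartite graphs with an idea present in \cite{CPR}: a player can use a parity check on vertices it does not see, provided that further checks cancel them.

\begin{theorem}\label{Thm:Degree}
For every integer $\Delta\ge2$ there is a triangle-free graph $G$ of maximum degree at most $\Delta$ such that
\[
\frac{\gn(G,s)}{|V(G)|}\ge1-\frac{2(1+\log_2\Delta)^2}{\Delta}\qquad\text{for all }s\ge2.
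\]
On the other hand, every triangle-free graph $G$ of maximum degree at most $\Delta$ satisfies
\[
\frac{\gn(G,s)}{|V(G)|}\le1-\frac{\ln\Delta-1}{\Delta}\qquad\text{for all }s\ge2.
\]
\end{theorem}

\begin{proof}
Shearer \cite{Shearer} proved that a triangle-free graph with $n$ vertices and average degree at most $\Delta$ has $\alpha(G)\ge n(\Delta\ln\Delta-\Delta+1)/(\Delta-1)^2$. This is at least $n(\ln\Delta-1)/\Delta$, so the second statement follows from $\gn(G,s)\le n-\alpha(G)$.

For the first statement, let $k$ be the largest integer with $k2^k\le\Delta$. Choose $k$ distinct lines through the origin in the plane $W=(\F_{2^k})^2$. For $1\le j\le k$, let $W_j$ be an additive subgroup of order $2^j$ in the $j$th line. Thus $W_i\cap W_j=\{0\}$ for $i\ne j$. The vertex set of $G$ is $\F_2^k\times W$, and we write $n$ for its size. We join $(h,z)$ to $(h',z')$ when $h\ne h'$ and
\[
z+z'\in W_j\setminus\{0\},\quad\text{where $j$ is the first position at which $h$ and $h'$ differ.}
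\]
Each vertex has degree $\sum_{j=1}^k2^{k-j}(2^j-1)\le k2^k\le\Delta$.

Suppose that $(h,z)$, $(h',z')$, $(h'',z'')$ form a triangle, and let $i$ be the first position at which $h,h',h''$ do not all agree. Two of them, say $h$ and $h'$, agree at $i$, and so first differ at some $j>i$. Both $z+z''$ and $z'+z''$ lie in $W_i$. Hence $z+z'\in W_i\cap W_j=\{0\}$, contrary to the definition of an edge. So $G$ is triangle-free.

For $0\le j\le k$, let $L_j$ be the subgroup of $\F_2^k$ consisting of the vectors whose first $j$ entries are zero, and put $W_0=\{0\}$. Each of the $k+1$ subgroups $L_j\times W_j$ has order $2^k$. The players assume that their values sum to zero modulo $s$ on every coset of each of these subgroups. There are $(k+1)n/2^k$ such homogeneous equations, so at least $s^{n-(k+1)n/2^k}$ assignments satisfy them.

Under this assumption, player $(h,z)$ can find its own value as follows. The other vertices of the coset $\F_2^k\times\{z\}$ are partitioned into the sets
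\[
T_j=(h+e_j+L_j)\times\{z\}\qquad(1\le j\le k),
\]
where $e_j$ is the $j$th unit vector. The set $T_j$ lies in the coset $(h+e_j+L_j)\times(z+W_j)$, and every vertex of this coset outside $T_j$ is a neighbour of $(h,z)$. The player therefore knows the sum of the values on each $T_j$, and the equation for $\F_2^k\times\{z\}$ then gives its own value. Consequently $\gn(G,s)/n\ge1-(k+1)/2^k$. Finally, the choice of $k$ gives $(k+1)2^{k+1}>\Delta$ and $k\le\log_2\Delta$, so
\[
\frac{k+1}{2^k}<\frac{2(k+1)^2}{\Delta}\le\frac{2(1+\log_2\Delta)^2}{\Delta}.\qedhere
\]
\end{proof}

Two cases of the problem in \cite{CDR} remain open, and Theorem~\ref{Thm:Degree} leaves a logarithmic gap.

\begin{problem}
Do the Hoffman--Singleton and Gewirtz graphs have guessing numbers $29$ and $36$? Are there triangle-free graphs of maximum degree $\Delta$ with $\gn(G)/|V(G)|=1-O(\log\Delta/\Delta)$?
\end{problem}

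\end{document}
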